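# Production Planning Below the Frequency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *capacitated supply-demand (CSD)* problem, suppliers produce in whole units of given capacity and cost, shipments to consumers are limited arc by arc, and a prescribed part of the total demand must be met at minimum production cost. Fujito and Yabuta approximated CSD within a factor of $f$, the maximum number of suppliers of a consumer. For every fixed $f\ge2$ we give a randomized polynomial-time algorithm with ratio
$$f-(1-o(1))\,f\,\frac{\ln\ln\Delta}{\ln\Delta},$$
where $\Delta$ is a sufficiently large upper bound on the number of consumers of a supplier. Costs, capacities, demands and the required total are arbitrary, and $\Delta$ need not be a constant. For $f=2$ this improves the factor 2 known for weighted vertex cover with soft capacities and splittable demands, in its full and partial versions. In that case the ratio is optimal under the Unique Games Conjecture, including the coefficient of the second term.

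## 1 Introduction

### 1.1 Capacitated Supply-Demand Problem

Consider a set $A$ of suppliers serving a set $B$ of consumers with one product. Supplier $i$ produces in units of size $\kappa_i$, each costing $w_i$. Consumer $j$ accepts at most $b_j$, of which at most $c_{ij}$ may come from $i$. We seek the cheapest production from which a total of $b_{\rm total}$ can be delivered:
$$\min\Big\{\sum_i w_ix_i\ \Big|\ \sum_j y_{ij}\le\kappa_ix_i,\ \ \sum_i y_{ij}\le b_j,\ \ \sum_{i,j}y_{ij}\ge b_{\rm total},\ \ 0\le y_{ij}\le c_{ij},\ \ x\in\mathbb Z_+^A\Big\}.$$
This is the CSD problem of Fujito and Yabuta [6]. We assume that the instance is feasible and that $c_{ij}\le b_j$, and we denote the optimum by OPT. Let $N(j)=\{i\mid c_{ij}>0\}$. Throughout, $|N(j)|\le f$ for all $j$, and every supplier lies in at most $\Delta$ of the sets $N(j)$.

### 1.2 Related Problems and Previous Work

CSD contains set cover with frequency $f$ and set size $\Delta$, together with its multicover, soft-capacitated and partial versions. The relevant upper bounds are the following.

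- For CSD, [6] gives the greedy ratio $O(\log\max_i\kappa_i)$ and the primal-dual ratio
$$\max\Big\{2,\ \max_{j}\ \max_{D\subset N(j):\,b_j^D>0}\ \sum_{i\in N(j)\setminus D}\min\{1,c_{ij}/b_j^D\}\Big\},\qquad b_j^D=b_j-\sum_{i\in D}c_{ij}.\tag{1}$$
The worst-case value of (1) is $f$.
- Soft-capacitated vertex cover has a 2-approximation by Guha et al. [9]. Bar-Yehuda et al. [3] obtain the same ratio for the partial version with splittable demands.
- Without capacities, Halperin [10] obtained $2-(2-o(1))\ln\ln\Delta/\ln\Delta$ for vertex cover, and a saving of the same order for set cover with fixed $f$. Halperin and Srinivasan [11] obtained $2-\Omega(\ln\ln\Delta/\ln\Delta)$ for unweighted partial vertex cover. Karakostas [12] obtained $2-\Omega(1/\sqrt{\log n})$ for vertex cover on $n$ vertices.

As for lower bounds, any constant ratio below $f$ for set cover is Unique Games-hard [15], and NP-hard for $f\ge4$ [14]. Austrin, Khot and Safra [2] proved that vertex cover in graphs of degree $\Delta$ is Unique Games-hard to approximate within $2-(2+o(1))\ln\ln\Delta/\ln\Delta$. A proof of the Unique Games Conjecture has been announced in [16].

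### 1.3 Summary of Results

For fixed $f\ge2$ and $\zeta>0$, and all sufficiently large $\Delta$, we approximate CSD in randomized polynomial time within
$$f-(1-\zeta)\,f\,\frac{\ln\ln\Delta}{\ln\Delta}\tag{2}$$
(Theorem 16). Like the bound $f$ of [6], this depends only on the incidence structure. It has two consequences.

1. CSD with bounded degrees has a constant ratio strictly below $f$. To our knowledge, this is new already for weighted soft-capacitated vertex cover.
2. For $f=2$ the ratio matches the lower bound of [2]. Thus weights, soft capacities, demands, arc limits and partial coverage together leave the first two terms of the threshold for vertex cover unchanged.

For $f\ge3$ we do not claim that the coefficient in (2) is optimal; the coefficient stated in [10] for plain set cover is $f(f-1)$. On instances with special numerical data, (1) can be smaller than (2). Running both algorithms gives the smaller of the two.

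The main obstacle is that closing one supplier moves its load to others, and an arbitrarily small excess load costs a whole unit. For $f\ge3$ we route the flow so that a nearly full supplier overflows only when two others are closed. For $f=2$ we need two additional families of valid inequalities and a mixture of two roundings.

Several tools are borrowed. Gaussian thresholding with removal of conflicts comes from [13, 10], and pipage rounding from [1, 4]. Our cuts are variants of flow-cover and knapsack-cover inequalities [17, 5], and as in [5] we separate only those that the rounding uses. Guessing the most expensive part of an optimum is standard in partial covering [7].

## 2 Rounding a Semidefinite Relaxation

### 2.1 Preliminaries and SDP Formulation

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $f$. Fix a sufficiently small constant $q>0$, and put
$$\varepsilon=(1-q)\frac{\ln\ln\Delta}{\ln\Delta},\qquad\sigma=2f\varepsilon .$$
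We take $\Delta$ large in terms of $f$ and $q$, so that $\varepsilon$ is smaller than every power of $q$ that we use. We write $x(S)=\sum_{i\in S}x_i$, and omit a consumer's index when it is clear.

We first guess the $k$ suppliers of largest unit cost used by an optimum, where $k=O(1/q)$ is fixed later. If the optimum uses fewer than $k$, we guess them all. For each guessed supplier we also guess whether $x_i=1$ or $x_i\ge2$, and impose this. We set $x_i=0$ for every unguessed supplier more expensive than a guessed one, and for all unguessed suppliers if fewer than $k$ were guessed.

In an integer solution, let $z_i$ indicate $x_i\ge1$, let $Z_{il}=z_iz_l$, and let $\nu_j$ indicate $z(N(j))=0$. Relax these variables to $[0,1]$, keeping $Z$ symmetric with $Z_{ii}=z_i\le x_i$. Put $d_j=\sum_iy_{ij}$, and impose the following constraints.

**(R1)** $\sum_jy_{ij}\le\kappa_ix_i$, $\ 0\le y_{ij}\le c_{ij}x_i$, $\ d_j\le(1-\nu_j)b_j$, and $\sum_jd_j\ge b_{\rm total}$.

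**(R2)** For every consumer $j$ and $T\subseteq N(j)$ with $c(T)<b$,
$$d\le(1-\nu)c(T)+\sum_{i\in N(j)\setminus T}\min\{y_i,(b-c(T))x_i\}.$$

**(R3)** For every consumer with $|N(j)|=f$, writing $N=N(j)$,
$$z(N)+\nu\ge1,\qquad\sum_{i,l\in N}Z_{il}-2z(N)+1\le(f-1)(z(N)-1)+f\nu .$$

Integer solutions satisfy (R2). This is trivial if $\nu=1$. If $\nu=0$, then either every minimum equals $y_i$, or some minimum is at least $b-c(T)$. They satisfy (R3) because $(m-1)^2\le(f-1)(m-1)$ for $1\le m\le f$. For $f=2$, Sect. 4.1 adds a family (R4) of polynomial size and an exponential family (R5).

**Lemma 1.** *For the correct guess, one can find in polynomial time a rational point of cost at most OPT that satisfies the constraints above, and for which $\Sigma=Z-zz^T+\varepsilon^3I$ is positive semidefinite. For $f=2$ it also satisfies (R4), and the inequalities of (R5) selected from the point itself by any given polynomial-time rule.*

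*Proof.* Run the ellipsoid method for rational polyhedra [8] with a bound on the cost. Stop at the first point that passes all the stated tests.

A failed linear or piecewise linear test gives a valid cut. If $\Sigma$ is not positive semidefinite, some unit vector $u$ has $u^T(Z-zz^T)u<-\varepsilon^3$. The valid inequality $u^TZu+2u_0u^Tz+u_0^2\ge0$, with $u_0=-u^Tz$, is then violated by $\varepsilon^3$. It remains violated after $u$ and $u_0$ are rounded to polynomially many bits.

All cuts therefore have polynomial encoding length and are satisfied by the integer optimum. So a point is accepted whenever the cost bound is at least OPT, and binary search completes the proof. □

Fix such a point. Put $\xi_i=fx_i$ and $a_{ij}=y_{ij}/x_i$, with $a_{ij}=0$ if $x_i=0$. By (R1), one unit of supplier $i$ can ship all the amounts $a_{ij}$ simultaneously.

### 2.2 Rounding Schema

**Definition 2.** A *plan* consists of independent 0-1 variables $X_i$ $(i\in A)$, possibly constant, a production vector $n(X)$, and a nondecreasing submodular function $V(X)$ such that $n(X)$ can deliver at least $V(X)$. Both $n$ and the multilinear extension of $V$ must be computable in polynomial time. A *majorant* for $i$ is a bound $n_i(X)\le X_i+\Psi_i(X)$ with $\Psi_i$ nonincreasing and supermodular.

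Our functions $\Psi_i$ will be sums of terms of two kinds: polynomials in the $1-X_l$ with nonnegative coefficients, and nondecreasing convex functions of nonnegative combinations of the $1-X_l$. Both kinds are nonincreasing and supermodular.

**Lemma 3.** *Given a plan, one can sample a 0-1 vector $X'$ such that always $V(X')\ge\mathbb EV(X)$, and*
$$\mathbb E\sum_iw_in_i(X')\le\sum_iw_i\,\mathbb E[X_i+\Psi_i(X)]+w^*,$$
*where $w^*$ is the largest $w_i$ with $X_i$ nonconstant, or 0 if there is none.*

*Proof.* Work with multilinear extensions, starting at the vector of means. While two coordinates $i,l$ are fractional, choose a nonzero direction $\alpha\mathbf e^i-\beta\mathbf e^l$ with $\alpha,\beta\ge0$ along which $V$ has derivative zero. Move to one of the two ends of this line in the cube, with mean displacement zero.

On the line, $V$ is convex and each $\Psi_i$ is concave. Hence $V$ does not decrease, and the majorants do not increase in expectation. Each step makes a coordinate integral. Rounding the last fractional coordinate up adds at most $w^*$. □

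The plan itself will be random. Let $\bar n_i$ be the expectation of the majorant for $i$, over both the plan and $X$.

**Definition 4.** A random plan is *good* if

1. $\mathbb E[V\mid\text{plan}]\ge b_{\rm total}$ with probability at least $1-\varepsilon^3$, and
2. $\bar n_i\le(1-\varepsilon+O(q^{3/4}\varepsilon))\xi_i$ for all $i$, and $\bar n_i\le(1-\Omega(q))\xi_i$ whenever $x_i\ge1$.

Sections 3 and 4 construct good plans for use in the algorithm of Fig. 1.

```
For each guess do
    Compute a point as in Lemma 1 (skip the guess if this fails).
    Repeat O(1/ε²) times:
        Sample a good plan, and round it to X' by Lemma 3.
        Keep n(X') if a max flow computation shows it is feasible.
Output the cheapest vector kept.
```
**Fig. 1.** The algorithm for CSD

### 2.3 Analysis of the Opening Probabilities

Call supplier $i$ *low* if $\xi_i<1-\sigma$, *high* if $\xi_i\ge1+\varepsilon$, and *near* otherwise. Call a consumer *tight* if it has $f$ near suppliers and $\nu\le q$. A tight consumer is *critical* if $\nu\le2\varepsilon^2$.

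**Lemma 5.** *One can sample a set $M$ of near suppliers, called marked, such that*

1. *$1.5\sigma/q\le\Pr[i\in M]\le2\sigma/q$ for every near $i$,*
2. *no critical consumer has $N(j)\subseteq M$, and*
3. *every tight consumer has $\Pr[N(j)\subseteq M]\le\varepsilon^5$.*

*Proof.* Let $G$ be a centered Gaussian vector with covariance $\Sigma$. Choose $\lambda$ so that a standard normal variable exceeds it with probability $2\sigma/q$. Then $\lambda^2=(2-o(1))\ln(1/\varepsilon)$. Select each near $i$ with $G_i\ge\lambda\sqrt{\Sigma_{ii}}$. Obtain $M$ by discarding the suppliers of every critical consumer all of whose suppliers were selected.

For a tight consumer, (R3) and $z_i\le(1+\varepsilon)/f$ give $|z_i-1/f|\le\nu+\varepsilon$ for $i\in N(j)$. They also give
$$\sum_{i\in N(j)}\sqrt{\Sigma_{ii}}\ge(1-O(\nu+\varepsilon))\sqrt{f-1},\qquad\operatorname{Var}\sum_{i\in N(j)}G_i\le(f-1)\varepsilon+f\nu+f\varepsilon^3 .$$
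By the Gaussian tail bound, all its suppliers are selected with probability at most $\exp(-\Omega(\lambda^2/q))\le\varepsilon^5$. For a critical consumer the same bound gives
$$\exp\big(-(1-o(1))\ln(1/\varepsilon)/\varepsilon\big)\le\Delta^{-1-q/2}.$$
So a given supplier is discarded with probability at most $\Delta^{-q/2}\le\sigma/(2q)$. □

Given $M$, we assign each consumer a *target*. For a tight noncritical consumer, it is $0$ if $N(j)\subseteq M$ and $d_j/(1-\varepsilon^2)$ otherwise. For every other consumer it is $d_j$.

The targets sum to less than $\sum_jd_j$ only if fully marked consumers carry more than an $\varepsilon^2$ fraction of the flow to tight noncritical consumers. By Markov's inequality this has probability at most $\varepsilon^3$. Hence **meeting all targets in expectation, given $M$, ensures condition 1 of Definition 4.**

Call low and marked suppliers *uncertain*, and all others *sure*. Given $M$, let the $X_i$ be independent with means
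$$p_i=\begin{cases}\xi_i\,(1-\varepsilon-q(1-\xi_i))&i\text{ low},\\1-q&i\text{ marked},\\1&i\text{ sure}.\end{cases}$$
Supplier $i$ is *open* if $X_i=1$, and *closed* otherwise. Every uncertain supplier has $p_i\ge(1-2q)\xi_i$.

Let $\pi_i=\Pr[X_i=0]$, now including the randomness of $M$. Then
$$\pi_i=(1-\xi_i)(1+q\xi_i)+\varepsilon\xi_i\le2(1-\xi_i)\ \ (i\text{ low}),\qquad1.5\sigma\le\pi_i\le2\sigma\ \ (i\text{ near}),\tag{3}$$
$$\Pr[X_i=X_l=0]\le\pi_i(\pi_l+q)\qquad(i\ne l).\tag{4}$$
For (4), use independence if $l$ is low, and condition on $M$ otherwise.

Note that the first bound in condition 2 holds for a near supplier if $\bar n_i\le1-1.25\sigma$. It holds for a high supplier if $\bar n_i\le1+O(q^{3/4})(\xi_i-1)$.

**Lemma 6.** *If a consumer is not tight and has no sure supplier, then $\mathbb E[\min\{b,\sum_ia_iX_i\}\mid M]\ge d$.*

*Proof.* Scale so that $b=1$. The expectation is at least $1-\prod_i(1-p_ia_i)$, and $d=\sum_ix_ia_i$. If $d\le1-q$, the AM-GM inequality gives
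$$\prod_i(1-p_ia_i)\le(1-(1-2q)d)^f\le(1-(1-2q)d)^2\le1-d.$$

Suppose $d>1-q$. Then $\nu<q$, there are $f$ suppliers, and all have $\xi_i\ge1-O(q)$. Since the consumer is not tight, $m=\min_i\xi_i<1-\sigma$.

The desired inequality $\prod_i(1-p_ia_i)\le1-\sum_ix_ia_i$ is affine in each $a_i\in[0,1]$. It thus suffices to show $\prod_{i\in J}(1-p_i)\le1-x(J)$ for $J\subseteq N(j)$. For $|J|<f$ this follows from $p_i\ge(f-1)x_i$. For $|J|=f$ the left side is $O(q)(1-m)$, while the right side is at least $(1-m-(f-1)\varepsilon)/f\ge(1-m)/(2f)$. □

## 3 Application to CSD with $f\ge3$

**Lemma 7.** *Fix $M$ and a consumer $j$ with a sure supplier. There is a nondecreasing submodular function $V_j$ of $(X_i)_{i\in N(j)}$ whose expectation meets the target. If $C\subseteq N(j)$ is the set of closed suppliers, then $V_j$ can be delivered with each open uncertain supplier shipping at most $a_i$, and each sure supplier at most $y_i/(1-\varepsilon^2-x(C))$.*

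*Proof.* If $j$ is tight and noncritical, divide $x,y,d$ by $1-\varepsilon^2$ within this proof. This leaves the $a_i$ unchanged. In all cases the target is now $d\le b$, (R2) holds with $\nu=0$, and uncertain suppliers have $p_i\ge(f-1)x_i$. It suffices to bound sure shipments by $y_i/(1-x(C))$.

Let $H$ and $U$ be the sets of sure and uncertain suppliers of $j$. Then $|U|\le f-1$ and $x(U)<1$. For $C\subseteq U$ put $\alpha_C=1/(1-x(C))$, and define
$$\Phi(\alpha)=\sum_{i\in H}\min\{c_i,\alpha y_i\},\qquad V^\alpha=\min\Big\{b,\ \Phi(\alpha)+\sum_{i\in U}a_iX_i\Big\}.$$
We claim that for $\alpha=\alpha_C$, either $\Phi(\alpha)+a(U\setminus C)\ge b$ or $\mathbb EV^\alpha\ge d$.

Suppose the first alternative fails. Let $T=\{i\in H\mid c_i\le\alpha y_i\}$, and scale so that $b-c(T)=1$. Put
$$\phi=\alpha\,y(H\setminus T),\qquad\chi=\sum_{i\in C}x_i\min\{1,a_i\}\le x(C).$$
By (R2),
$$d-c(T)\le\phi\,(1-x(C))+\sum_{i\in U\setminus C}x_ia_i+\chi .$$
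The variable $L=\phi+\sum_{i\in U\setminus C}a_iX_i$ is always below 1. It is independent of $\min\{1,\sum_{i\in C}a_iX_i\}$, whose mean is at least $\max_{i\in C}p_i\min\{1,a_i\}\ge\chi$. Therefore
$$\mathbb EV^\alpha-c(T)\ge\mathbb EL+(1-\mathbb EL)\chi\ge(1-x(C))\,\mathbb EL+\chi .$$
For $i\in U\setminus C$ we have $|C|\le f-2$, so $x(C)\le(f-2)/(f-1)$ and $p_i(1-x(C))\ge x_i$. This proves the claim.

For $C=U$ the first alternative implies the second. So there is a least value $\alpha^*$ among the $\alpha_C$ with $\mathbb EV^{\alpha^*}\ge d$, and we take $V_j=V^{\alpha^*}$. Let $C$ be the closed set. If $\alpha_C\ge\alpha^*$, deliver $V_j$ using the factor $\alpha^*$. Otherwise the claim shows that the factor $\alpha_C$ suffices to deliver all of $b$. □

**Proposition 8.** *For $f\ge3$ a good plan can be sampled in polynomial time.*

*Proof.* Serve the consumers by Lemmas 6 and 7, ignoring tight consumers with $N(j)\subseteq M$. Buy the units that these shipments need. All targets are met. An uncertain supplier needs at most $X_i$ units, which settles the low suppliers.

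Let $i$ be near or high, and write $\xi=\xi_i=1+\tau$. Pad each $N(j)$ to size $f$ with dummy high suppliers, and put
$$R_j=1-f\varepsilon^2+\sum_{l\in N(j)\setminus\{i\}}\big(1-\xi_l(1-X_l)\big)\ \ge\ 1-f\varepsilon .$$
If $i$ is sure, its load is at most $\kappa_i\sum_j\omega_j\xi/R_j$, where the weights $\omega_j=y_{ij}/(\kappa_ix_i)$ sum to at most 1.

For $0<u_0<1$, the convex function $\psi(u)=(u-u_0)^+/(1-u_0)$ satisfies $\lceil u\rceil\le1+\psi(u)$. Thus $X_i+\sum_j\omega_j\psi(\xi/R_j)$ is a majorant, whether or not $i$ is marked. It remains to choose $u_0$ and bound $\mathbb E\psi(\xi/R_j)$. Let $\tau_0>0$ be a small constant depending only on $f$.

*Case $\tau\le\tau_0$.* Put $\tau'=\max\{\tau,\sigma\}$ and $u_0=1-\tau'$. Then $\psi(\xi/R_j)=O(1)$, and it vanishes unless $R_j\le1+3\tau'$.

Each term of the sum in $R_j$ is at least $-\varepsilon$. So $R_j\le1+3\tau'$ forces all $f-1\ge2$ other suppliers to be closed and to have $\xi_l\ge1-4\tau'$. By (3) and (4),
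$$\mathbb E\psi(\xi/R_j)=O(\tau'(\tau'+q)).$$
A near supplier therefore has $\bar n_i\le1-1.5\sigma+O(q\sigma)$. A high supplier has $\bar n_i\le1+O(q\tau)$ if $\tau\le q$, and $\bar n_i\le1+\tau/2$ if $q<\tau\le\tau_0$.

*Case $\tau>\tau_0$.* Put $u_0=1/\xi$. Then $\psi(\xi/R)=g(R)/\tau$, where $g(R)=(\xi^2/R-1)^+$ is convex.

The variable $R_j$ is the average over $l$ of $f(1-\varepsilon^2)-(f-1)\xi_l(1-X_l)$. Apply Jensen's inequality and (3), with $r=(f-1)(1-\xi_l)^+$. This gives
$$\mathbb Eg(R_j)\le\max_{0\le r\le f-1}\Big[\frac r{f-1}\,g(1+r)+\Big(1-\frac r{f-1}\Big)g(f)\Big]+O(q\xi^2).$$
We use the inequality $r(t^2/(1+r)-1)\le(t-1)^2$. If $\xi^2\le f$, taking $t=\xi$ bounds the bracket by $\tau^2/(f-1)$. If $\xi^2>f$, taking $t=\sqrt f$ bounds it by
$$\frac{\xi^2}f\Big(1+\frac{(\sqrt f-1)^2}{f-1}\Big)-1=\frac{2\xi^2}{f+\sqrt f}-1\le\frac37\xi^2-1\le\frac67\tau^2 .$$
Since $\xi=O(\tau)$, we obtain $\bar n_i\le1+0.9\tau\le(1-\Omega(1))\xi$. This case includes every supplier with $x_i\ge1$. □

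## 4 Application to CSD with $f=2$

### 4.1 Graph Formulation and Further Inequalities

Consider a consumer with suppliers $u$ and $v$. We may assume $c_u,c_v\le b\le c_u+c_v$. Replace it by three consumers without arc limits:

- one of demand $b-c_v$, served only by $u$;
- one of demand $b-c_u$, served only by $v$;
- one of demand $c_u+c_v-b$, served by both.

The feasible pairs of total shipments are unchanged. Delete zero demands, and merge consumers with the same suppliers. Give each consumer with a single supplier its own dummy second supplier, fixed at $x=0$. All this is done before guessing.

Consumers are now the edges $e=vu$ of a simple graph, with $c_{ve}=c_{ue}=b_e$. At most $\Delta$ edges at any vertex can be tight, which is all that Lemma 5 needs. Let $\eta_e=b_e-d_e$ be the unserved demand. We impose $\nu_e=\eta_e/b_e$; integer solutions still satisfy (R1)–(R3) with this choice. We add two families of constraints.

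**(R4)** For every vertex $v$ and edge $e=vu$ there is a variable $t\in[0,x_v]$ with
$$t\ge2(1-x_u-\eta_e/b_e)-x_v,\qquad tb_e-\eta_e+\sum_{e'\ni v,\ e'\ne e}\big(y_{ve'}-(x_v-t)b_{e'}\big)^+\le\kappa_vt .$$

For an integer solution, take $t=1$ if $x_v=1$ and $x_u=0$. The second inequality is then the capacity constraint. Otherwise take $t=0$, and note that $x_v=x_u=0$ implies $\eta_e=b_e$.

**(R5)** For sets $U\subseteq K$ of edges at $v$ with $D=b(K)-\kappa_v>0$,
$$\sum_{e=vu\in U}(\eta_e+2Dx_u)+\sum_{e\in K\setminus U}(b_e-y_{ve})\ge D-\min\{D,\kappa_v\}(x_v-1).$$

For an integer solution, the left side is at least $2D$ if one of the $x_u$ in it is positive. Otherwise it equals $\sum_{e\in K}(b_e-y_{ve})$, which is at least $(D-\kappa_v(x_v-1))^+$. Both cases give (R5).

Put $s_0=10^{-6}$. Plan I below saves on suppliers with $|x_v-1|\ge s_0$, and Plan II saves on the others.

### 4.2 Plan I

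We use $M$ and $X$ from Sect. 2.3. Put $\mu_1=q^{3/4}$ and $\mu_2=q^4$. Independently choose $\mu=\mu_1$ with probability $\mu_1$, and $\mu=\mu_2$ otherwise. An edge $e$ is *thin at $v$* if $v$ is not low and $y_{ve}<\sqrt\mu\,b_e$.

Let $e=vu$, where $v$ is not low and $u$ is not high, and write $y=y_{ve}$. Put $\bar x_u=x_u$ if $u$ is low, and $\bar x_u=x_u/(1-q)$ if $u$ is near. Then $p_u\ge1.5\bar x_u$. Let $\bar a=y_{ue}/\bar x_u$, or $\bar a=0$ if $x_u=0$. Define
$$h=b-\frac{\eta}{1-1.5\bar x_u},\qquad\ell=\begin{cases}y\min\{3/2,\,b/d\}&u,v\text{ both near},\\\min\{y,\,b-\bar a\}&\text{otherwise},\end{cases}\qquad g=(h-\ell)^+ .$$
Since $y_{ue}\le x_ub$, we have
$$y\ge(1-x_u)b-\eta,\qquad h\le y/(1-x_u).\tag{5}$$

Each edge is served by the first applicable rule.

1. *The edge is thin at an endpoint $v$.* If $y_{ue}\ge(1-\sqrt\mu/s_0)b$, then $u$ ships $d$ and $v$ ships nothing. Otherwise each endpoint $i$ ships $y_{ie}$ if it is high, and $\frac23a_{ie}X_i$ if it is not.
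2. *Both endpoints are high.* Each endpoint $i$ ships $y_{ie}$.
3. *Both are uncertain.* Use Lemma 6, or ship nothing if the edge is tight.
4. *Both are near.* Each open endpoint $v$ ships its own amount $\ell+g(1-X_u)$.
5. *Otherwise, either $v$ is sure and $u$ is low, or $v$ is high and $u$ is near.* Then $u$ ships $\bar aX_u$, and $v$ ships $\ell+g(1-X_u)$.

We make one modification to these rules. For $0<r\le1$, call $e=vu$ *$r$-pressing at $v$* if $u$ is not high and $h>y/r$. By (5), this implies $x_u>1-r$.

If $v$ is not low and $x_v\le1-s_0$, an $x_v$-pressing edge is simply called *pressing*. A pressing edge $e=vu$ is *dominant* if
$$x_u+x_v-1\le\mu\qquad\text{and}\qquad\sum_{e'\ne e}y_{ve'}\le\sqrt\mu\,y_{ve}.$$
A vertex has at most one dominant edge. If a sure vertex $v$ has a dominant edge $vu$, then it ships $y_{ve'}X_u/p_u$ on each edge $e'$ that is thin at $v$ and falls under the second part of rule 1. Here $p_u>s_0$, so this amount is at most $y_{ve'}/s_0$.

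**Lemma 9.** *These shipments respect the demands and meet all targets in expectation. Their total is nondecreasing and submodular in $X$. An uncertain supplier needs at most $X_i$ units. Under rule 5,*
$$\ell+(1-\bar x_u)g\le y.\tag{6}$$

*Proof.* Rules 2 and 3 are immediate. Tight edges are not thin, by (5).

Under the second part of rule 1, each endpoint ships at least its $y_{ie}$ in expectation, with or without the modification. An endpoint at which the edge is thin ships at most $\sqrt\mu\,b/s_0$, and the other ships at most $(1-\sqrt\mu/s_0)b$.

Under rule 4, put $m=\min\{\eta,d/2\}$. The delivery is $d+m\le b$ when both endpoints are open. With probability at most $q$ one of them is closed, and the delivery is then at least $(d-4\eta)^+\ge d-4m$. So the mean is at least $d+\frac34m$. This is at least $d/(1-\varepsilon^2)$ when $\eta>2\varepsilon^2b$.

Under rule 5, suppose first that $y\le b-\bar a$. Then $\eta\ge(1-\bar x_u)(b-y)$, so $h\le y=\ell$ and $g=0$. The mean delivery is $y+p_u\bar a\ge d$.

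Otherwise $\ell=b-\bar a<y$. Demand is unserved only when $u$ is closed, and then by at most $b-h$. The mean unserved amount is thus at most $\eta$. If $g>0$, then $(1-\bar x_u)g\le(1-\bar x_u)\bar a-\eta$, which gives (6).

Outside rule 3, each delivery is a nondecreasing affine function of the nonconstant variables; here we use $h\le d$. Finally, an uncertain supplier never ships more than $a_{ie}X_i$. □

### 4.3 Analysis of Plan I

Fix a vertex $v$ that is not low, and write $x=x_v$ and $y_e=y_{ve}$. Say that $v$ *overflows* if its load exceeds $\kappa_v$. A marked vertex never overflows, so we describe the shipments of $v$ as if it were sure. The resulting majorants are nonnegative and do not depend on $M$.

For a set $F$ of edges at $v$, let $P$ consist of its $r$-pressing edges that are not served by rule 1. Put
$$\beta_e=\frac{y_e}r-\ell_e,\qquad L(F,r)=\frac{\sum_{e=vu\in P}g_e(1-X_u)}{\beta(P)},$$
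with $L=0$ if $P$ is empty. The $\beta_e$ are positive in all our uses, by (8) and Lemma 10 below. If $v$ ships at most $y_e/r$ on every edge of $F\setminus P$, then
$$\mathbf 1\big[v\text{ ships more than }y(F)/r\text{ on }F\big]\le\min\{L(F,r),\,L(F,r)^2\}.\tag{7}$$
Under rule 5, (6) gives
$$\beta_e\ge(1-\bar x_u)g_e/r.\tag{8}$$

In Lemmas 10–12 we assume $x\le1-s_0$. Put $s=1-x$ and $\tau=2x-1$. Call $r\in[x,1]$ *admissible* if $v$ is high or $r\le x/(1-q)$. For admissible $r$, the unmodified rules satisfy the hypothesis of (7). They also ship at most $2y_e/x$ on every edge, so two units suffice for them.

**Lemma 10.** *Let $r$ be admissible and $\tau_r=\max\{2r-1,\sigma\}$. There is $\theta_r\le\min\{O(\tau_r),\,\tau_r+O(q)\}$ such that every $r$-pressing edge $e=vu$ satisfies $\pi_u=O(\tau_r)$ and $\beta_e<g_e\le(1+\theta_r)\beta_e/(1+\pi_u)$.*

*Proof.* We have $1-\xi_u<\tau_r$, so (3) bounds $\pi_u$. Also $g_e-\beta_e=h-y_e/r>0$.

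If $\tau_r\le0.1$, then $\ell_e\le1.5y_e$ gives $\beta_e\ge0.3y_e$, and (5) gives $g_e-\beta_e=O(\tau_r)y_e$. So $\theta_r=O(\tau_r)$ works. This settles near vertices, for which $\tau_r=O(q)$.

For high $v$, combine (8) with $1+\pi_u\le2(1-\bar x_u)+O(q)$. This shows that $\theta_r=\tau_r+O(q)$ works, and this value is $O(\tau_r)$ when $\tau_r>0.1$. □

**Lemma 11.** *Let $e=vu$ be pressing.*

1. *The edge $e$ is not thin at either endpoint, for either value of $\mu$.*
2. *If $e$ is dominant for $\mu_1$ and $X_u=1$, then $v$ does not overflow, for either value of $\mu$.*
3. *Suppose that $x_u-s\le\mu$ and that no other edge is dominant at $v$. Then there are a set $F$ of other edges at $v$ and $r\in[x,x+O(\sqrt\mu)]$ with $\kappa_v-h\ge y(F)/r$. Shipments on $F$ are unmodified, and $v$ ships nothing outside $F\cup\{e\}$ when $X_u=0$.*

*Proof.* Write $y=y_e$.

(1) From $h>0$ we get $\eta<(1-1.5x_u)b$. Then (5) gives $y>x_ub/2>s_0b/2$. From $d\ge h>y/x$ we get $y_{ue}>s_0y$.

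(2) The load is at most $\ell+\sqrt{\mu_1}\,y/s_0$, whereas $\kappa_v\ge y/x\ge\ell+s_0y$.

(3) If $e$ is not dominant, let $F$ contain all other edges, so that $y(F)>\sqrt\mu\,y$. By (R1) and (5),
$$\kappa_v-h\ge\frac{y+y(F)}x-\frac y{x-\mu}\ge(1-O(\sqrt\mu))\frac{y(F)}x .$$

If $e$ is dominant, let $F$ contain the other edges that are not thin at $v$. Put $\rho=1-1.5\bar x_u$, so that $0<\rho\le x-s/2$. By (5),
$$b-\eta/\rho=h>y/x\ge b-(\mu b+\eta)/x .$$
Hence $\eta=O(\mu)b$. The variable $t$ of (R4) then satisfies $x\ge t\ge x-O(\mu)\ge\rho$. Therefore
$$t(\kappa_v-h)\ge t(\kappa_v-b)+\eta\ge\sum_{e'\in F}\big(y_{e'}-O(\mu)b_{e'}\big)\ge(1-O(\sqrt\mu))\,y(F).\qquad\square$$

**Lemma 12.** *In Plan I,*
$$\bar n_v\le\begin{cases}1-\pi_v+O(\mu_1\max\{\tau,\sigma\})&\text{if }\tau\le\mu_2,\\1+(1-\Omega(\mu_1))\tau&\text{if }\mu_2<\tau\le1-2s_0.\end{cases}$$

*Proof.* Dominance for $\mu_2$ implies dominance for $\mu_1$. The modification increases shipments only when the other end of the dominant edge is open. By Lemma 11(2), two units therefore always suffice, and we only need to majorize the indicator of overflow.

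Let $P$ be the set of all pressing edges, with $\beta$ defined by $r=x$. If $P$ is empty, there is no overflow. Otherwise put $D=g(P)-\beta(P)>0$.

As the *key edge* choose the edge that is dominant for $\mu_1$, if there is one. Failing that, choose any $e\in P$ with $g_e\ge D$, if there is one. This choice does not depend on $\mu$. By Lemma 11(1), neither do the shipments on $P$.

*No key edge exists.* Then no shipment of $v$ is modified, and $g_e<D$ on $P$. Put $m=\sum_{e=vu\in P}g_e\pi_u$. Lemma 10 gives $m+D\le\theta_x\beta(P)$. Use the majorant $L^2$ from (7), with $F$ the set of all edges at $v$. By (4),
$$\mathbb EL^2\le\frac{m\,(D+m+q\,g(P))}{\beta(P)^2}\le\theta_x(\theta_x+O(q)).$$
This is $O(q\max\{\tau,\sigma\})$ for $\tau\le\mu_2$, and $O(\sqrt q\,\tau)$ for $\mu_2<\tau\le\sqrt q$. For larger $\tau$ it is at most $(1+O(\sqrt q))(1-s_0)\tau$. Each of these bounds suffices.

*There is a key edge $e=vu$.* Overflow now requires $X_u=0$, either by Lemma 11(2) or because $g_e\ge D$. So $1-X_u$ majorizes overflow, with mean $\pi_u$.

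There is a better bound when $x_u-s\le\mu$ and either $\mu=\mu_2$ or $v$ is high. The number $r$ of Lemma 11(3) is then admissible, and $(1-X_u)L(F,r)$ majorizes overflow. By (4) and Lemma 10, its mean is at most
$$\pi_u(\theta_r+O(q))\le\pi_u\big(\tau^++O(q+\sqrt\mu)\big).\tag{9}$$

If $\tau\le\mu_2$, then $x_u-s\le(\tau+\varepsilon)/2\le\mu_2$. Use (9) when $\mu=\mu_2$, and $\pi_u$ when $\mu=\mu_1$. The average is $O(\mu_1\pi_u)=O(\mu_1\max\{\tau,\sigma\})$.

If $\tau>\mu_2$, then (3) gives $\pi_u\le(1+2q)\tau-2(x_u-s)$. This already suffices when $x_u-s>\mu_1$. Otherwise use (9) when $\mu=\mu_1$, where it is at most $(1-s_0)\pi_u$, and use $\pi_u$ when $\mu=\mu_2$. The average is at most $(1+2q)(1-s_0\mu_1)\tau$. □

**Lemma 13.** *In Plan I, $\bar n_v\le\xi_v+2s_0q+O(q^{9/8})$ if $|x-1|<s_0$, and $\bar n_v\le(1-\Omega(1))\xi_v$ if $x\ge1+s_0$.*

*Proof.* Fix $\mu$ and put $r_0=1-\sqrt\mu/s_0$. Every shipment of $v$ is either a constant at most $y_e/r_0$, or is given by rule 5. Thus (7) applies to the set $F$ of all edges at $v$ whenever $r\le r_0$. Also, every shipment is at most $2y_e/(1-\varepsilon)$.

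By (8), $\mathbb EL(F,r)$ is at most the largest value of $r\pi_u/(1-\bar x_u)$ over non-high $u$ with $x_u>1-r$. For near $u$ this value is $O(\sigma)$. For low $u$, use (3) and the fact that $(1-2z)(1+2qz)/(1-z)$ decreases on $[0,\frac12]$. We obtain
$$\mathbb EL(F,r)\le(2r-1)^+(1+2q(1-r))+O(\sigma).$$

- If $x\le r_0$, two units suffice. Taking $r=x$ gives mean at most $2x+2s_0q+O(\sigma)$.
- If $r_0<x\le5/4$, three units suffice. Taking $r=x/2$ gives mean at most $2+(1+2q)(x-1)^++O(\sigma)$.
- If $x>5/4$, use the majorant $1+\text{load}/\kappa_v$. By (6) and $\pi_u\le1-\bar x_u$, its mean is at most $1+x/r_0\le1.9x$.

Finally, average over $\mu$, using $\mathbb E\sqrt\mu=O(q^{9/8})$. □

### 4.4 Plan II

Call $i$ *small* if $x_i<1/200$, and *central* if $|x_i-1|<s_0$.

**Lemma 14.** *There is a random plan that always has $\mathbb E[V\mid\text{plan}]\ge b_{\rm total}$, and in which $\bar n_i\le200x_i$ for small $i$, $\bar n_i\le1.992$ for central $i$, and $\bar n_i\le\lceil1.9x_i\rceil$ for all other $i$.*

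*Proof.* We describe a default solution and then remove units from central suppliers.

*The default solution.* A small supplier buys $X_i$ units, where $\mathbb EX_i=200x_i$. Every other supplier buys $\lceil1.9x_i\rceil$ units. As part of choosing the plan, declare each central supplier *frugal* independently with probability $1/100$.

If both ends of an edge are small, each ships $a_{ie}X_i/2$. On every other edge $e=vu$, divide $b$ into two *shares* by the first applicable rule.

- If $u$ is small, its share is $a_{ue}X_u$, and $v$ gets the rest.
- If $v$ is frugal and $u$ is not, then $u$ gets $\min\{b,1.9y_{ue}\}$, and $v$ gets the rest.
- If an endpoint $i$ has $1.9y_{ie}\ge b$, it gets all of $b$.
- Otherwise the edge is *split*: each endpoint $i$ gets $y_{ie}+\eta/2$.

A small supplier ships its share. Every other supplier ships the minimum of its share and $1.9y_{ie}$.

Each edge receives at least $d$ in expectation. Only the case in which just $u$ is small needs a check. If $y_{ve}\ge b/4$, then $1.9y_{ve}\ge d$. Otherwise $1.9y_{ve}<b/2$, and opening $u$ adds at least $a_{ue}/2$.

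*Lucky suppliers.* For central $v$, let $K$ contain the edges $e=vu$ for which $u$ is small or $1.9y_{ue}<b_e$. If $v$ is frugal, its shares outside $K$ are zero. Let $Y$ be the sum of the $y_{ue}$ over edges of $K$ with $u$ not small.

Call $v$ *lucky* if it is frugal and its frugal neighbours contribute at most $Y/10$ to $Y$. By Markov's inequality, this has probability at least $0.009$. We give each lucky supplier a majorant of mean at most $1.02$, which yields $\bar n_v\le1.992$.

If $D=b(K)-\kappa_v\le0$, one unit suffices. Otherwise measure flow in units of $D$, so that $D=1$. Give $v$ a variable $X_v$ of mean $200(x_v-1)^+$. Put $m_v=\min\{1,\kappa_v\}$, and $m_u=\min\{1,a_{ue}\}$ for each small neighbour $u$. Define
$$S=m_v(x_v-1)^++\sum_um_ux_u .$$
Apply (R5), with $U$ the set of edges to small neighbours having $a_{ue}>1$. The sets $K$ and $U$ depend only on the fractional point, so Lemma 1 enforces this inequality. It gives
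$$\eta(K)+Y+2S\ge1.\tag{10}$$

Let $R$ be the total share of the non-small neighbours on $K$. Put $\eta_e^*=\eta_e/2$ on split edges, $\eta_e^*=\eta_e$ on other edges, and $\eta^*=\sum_{e\in K}\eta_e^*$. Since $v$ is lucky,
$$R+\eta^*\ge\eta(K)+1.7Y,\qquad\eta^*\ge\eta(K)/2.\tag{11}$$
The total share of $v$ exceeds the capacity of $1+X_v$ units by
$$\Big(1-R-\kappa_vX_v-\sum_ua_{ue}X_u\Big)^+\le(1-R)^+\prod_i(1-m_iX_i),\tag{12}$$
where $i$ ranges over $v$ and its small neighbours.

*Case $S\ge1/20$.* Keep the default shipments. If $\sum_im_iX_i\ge1$, the left side of (12) vanishes and $1+X_v$ units suffice. Two units always suffice. Hence $1+X_v+\exp(1-\sum_im_iX_i)$ is a majorant. Its mean is at most
$$1+200s_0+\exp\big(1-200(1-\mathrm e^{-1})S\big)\le1.02 .$$

*Case $S<1/20$.* Buy exactly $1+X_v$ units, and ship as much of the total share as they allow. Call such a supplier *rationed*. By (12), its mean shortfall is at most $(1-R)^+\mathrm e^{-200S}$. We claim that this is at most $\eta^*$.

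This is clear if $1-R\le\eta^*$. Otherwise (10) and (11) give $Y\le3S$, and then $\eta(K)\ge1-5S\ge3/4$. So $1-R>\eta^*\ge3/8$. They also give $1-R-\eta^*\le2S$. The claim follows because $\frac38(1-\mathrm e^{-200S})\ge2S$ on $[0,1/20]$.

*Total delivery.* Let $V$ be the total shipment, with each rationed supplier's shortfall replaced by the right side of (12). The terms $-a_{ue}X_u$ in its shares cancel against the shipments of its small neighbours. Thus $V$ is nondecreasing and submodular, and its multilinear extension is explicit.

Credit a rationed supplier with its mean share minus $\eta_e^*$ on each $e\in K$, and with zero elsewhere. Credit every other supplier with its mean shipment. By the claim, $\mathbb EV$ is at least the sum of all credits.

It remains to check that the credits on each edge sum to at least $d$. If neither endpoint is rationed, this was shown above. On a split edge, each endpoint has credit at least its $y_{ie}$. On any other edge with a rationed endpoint, the credits sum to $b$ or to $b-\eta=d$. □

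**Proposition 15.** *For $f=2$ a good plan can be sampled in polynomial time.*

*Proof.* Use Plan II with probability $\gamma=q/400$, and Plan I otherwise. Condition 1 follows from Lemmas 9 and 14. For condition 2, write $\xi_i=1+\tau$ and consider each type of supplier.

- *Low.* Plan II costs at most $\min\{100\xi_i,1\}\le\xi_i(1+200(1-\xi_i))$. Plan I costs $\xi_i(1-\varepsilon-q(1-\xi_i))$. The mixture costs at most $(1-(1-\gamma)\varepsilon)\xi_i$.
- *Near, or high with $\tau\le\mu_2$.* Plan II costs 1. By Lemma 12, the mixture costs at most $1-1.25\sigma$ in the first case and $1+O(\mu_1\tau)$ in the second.
- *$\mu_2<\tau\le1-2s_0$.* Plan II costs at most $1+20\tau$. The mixture costs at most $\xi_i-\Omega(\mu_1\tau)+O(q\tau)\le(1-\varepsilon)\xi_i$.
- *Central.* By Lemmas 13 and 14, the mixture costs at most $\xi_i+2s_0q+O(q^{9/8})-0.007\gamma\le(1-\Omega(q))\xi_i$.
- *$x_i\ge1+s_0$.* Plan II costs at most $1.5\xi_i$. By Lemma 13, the mixture costs at most $(1-\Omega(1))\xi_i$. □

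## 5 The Approximation Bound

**Theorem 16.** *For every fixed integer $f\ge2$ and every fixed $\zeta>0$, there are a constant $\Delta_0$ and a randomized polynomial-time algorithm with the following property. Let a feasible CSD instance have at most $f$ suppliers per consumer, and let $\Delta$ be the larger of $\Delta_0$ and the maximum number of consumers of a supplier. With probability at least $2/3$, the algorithm returns a feasible solution of cost at most*
$$\Big(f-(1-\zeta)\,f\,\frac{\ln\ln\Delta}{\ln\Delta}\Big)\,{\rm OPT}.$$

*Proof.* Consider the correct guess and a good plan from Proposition 8 or 15. Let $\rho=f(1-\varepsilon+O(q^{3/4}\varepsilon))$ be the factor in Definition 4, so that $\bar n_i\le\rho x_i$ for all $i$. Each guessed supplier has $x_i\ge1$, and hence $\bar n_i\le\rho x_i-\Omega(q)$.

In all our plans, a nonconstant variable belongs to a supplier with $0<x_i<2$ and $x_i\ne1$. Such a supplier is neither guessed nor fixed to zero. So either $w^*=0$, or there are $k$ guessed suppliers, each of unit cost at least $w^*$. For a suitable $k=O(1/q)$, their savings pay for the term $w^*$ in Lemma 3. One trial therefore has expected cost at most $\rho\,{\rm OPT}$.

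By Markov's inequality, its cost is at most $(1+\varepsilon^2)\rho\,{\rm OPT}$ with probability at least $\varepsilon^2/2$. It is infeasible with probability at most $\varepsilon^3$. Thus $O(\varepsilon^{-2})$ trials give the stated success probability. Taking $q$ small in terms of $f$ and $\zeta$, and then $\Delta_0$ large, gives the stated ratio. □

Vertex cover is a special case of CSD with $f=2$. The hardness result of [2] quoted in Sect. 1.2 therefore gives the following.

**Corollary 17.** *Assume the Unique Games Conjecture and ${\rm NP}\not\subseteq{\rm BPP}$. For CSD with at most two suppliers per consumer and at most $\Delta$ consumers per supplier, the best ratio achievable in randomized polynomial time is $2-(2+o(1))\ln\ln\Delta/\ln\Delta$ as $\Delta\to\infty$.*

**Running Time.** There are $|A|^{O(1/q)}$ guesses. Each requires one application of Lemma 1 and $O(\log^2\Delta)$ trials. A trial consists of sampling a plan, at most $|A|$ pipage steps, and a max flow computation. If each pipage step reuses the fractional coordinate left by the previous step, encoding lengths grow only additively. Gaussian sampling to inverse polynomial accuracy suffices. The exponent of the running time depends only on $f$ and $\zeta$.
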